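# The dimension of the index set of a lower-$\mathcal C^2$ function and the rigidity of higher-order cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower-$\mathcal C^2$ function is locally the maximum of a compact family of smooth functions, and the analysis of higher-order cutting-plane methods depends on which family is chosen. We ask how small this family can be. For semialgebraic functions, and more generally for definable ones, the answer can be read off from the Hessian at the smooth points. Let $d$ be the largest number of Hessian eigenvalues that simultaneously exceed $L$. For all but finitely many $L$ above the modulus of weak convexity, the smallest representing family with $L$-Lipschitz gradients has dimension exactly $d$, and approximation within $\delta$ takes $\Theta(\delta^{-d/2})$ such functions. We then show that for even $q$, the $q$-th order Taylor expansions of the function are uniform lower models if and only if it is a finite maximum of $\mathcal C^{q,1}$ functions. Finally, we show that the trust-region bundle method of Gebken and Ulbrich can fail when it uses these expansions, and that a safeguard restores its convergence.

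## 1 Introduction

Many nonsmooth objectives have the form $f=\max_{s\in S}f_s$, with smooth selection functions $f_s$ and a compact index set $S$. Gebken and Ulbrich [1] model such a function by the maximum of $q$-th order Taylor expansions of active selection functions. The serious steps of their method converge superlinearly, and for finite $S$ each of them eventually costs at most $|S|$ oracle calls. Their globalization results [2] also use finiteness of $S$. However, $S$ belongs to the representation, and a function has many representations. This leads to the question that we study: *given $f$, how small can $S$ be, and can this be seen from the derivatives of $f$?*

The question bears on a gap pointed out in [1, Sec. 7]. The theory there uses derivatives of the $f_s$, whereas the implementation uses derivatives of $f$ (the "practical oracle"). The authors suggest studying approximation by finite maxima to reconcile the two.

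We are not aware of an earlier treatment of the minimal size of $S$. The closest results are the following:

- Every lower-$\mathcal C^2$ function on $\mathbb R^n$ is locally a maximum of quadratics with a common Hessian [3, Thm. 10.33]. By Dudley's theorem [4], $O(\delta^{-n/2})$ of them give accuracy $\delta$.
- Gaubert, McEneaney, and Qu [6], building on Gruber [5], found the exact asymptotics for approximating $\mathcal C^2$ functions by such quadratics. The exponent is again $n/2$. Minimax rates in Sobolev norms are given in [7], and approximations built from general $\mathcal C^2$ pieces are studied in [8].
- Smaller exponents appear when the relevant curvature lies in one fixed subspace, which can then be discretized. This is the idea of Vavasis' algorithm for indefinite quadratic programs [9]. Pirani [10] studies the smallest such subspace among DC decompositions of a function.

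We answer the question for definable $f$. The minimal dimension of a representation with $L$-Lipschitz gradients is the largest number $d$ of eigenvalues of $\nabla^2f(x)$ above $L$, and the exact approximation exponent is $d/2$ (Thm. 3.4). Only smooth points enter this count, so kinks contribute nothing by themselves. The eigenvectors may also rotate arbitrarily fast near the singular set. The proof passes to a convex conjugate and splits its domain into finitely many almost convex sets, on each of which a correction of rank $d$ yields Jensen's inequality.

For smoother selection functions, we determine when $S$ can be finite. For even $q$, this happens exactly when the Taylor expansions of $f$ are valid cuts (Thm. 4.3). In particular, for $q\ge2$ the practical oracle fits the theory of [1] for no definable function other than a finite maximum. For $q=1$, it fits for every lower-$\mathcal C^2$ function.

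Sec. 2 collects tools from tame geometry. Sec. 3 determines the dimension of the index set, and Sec. 4 treats higher-order cuts. Sec. 5 contains the consequences for the method of [1]. Examples follow in Sec. 6 and open questions in Sec. 7.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear forms, and $\bar B_\varepsilon(x)$ for closed balls. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$. Taylor expansions are denoted by
$$T^qg(z,y):=\sum_{k=0}^q\frac1{k!}D^kg(y)(z-y)^k .$$

A *$\mathcal C^k$ representation* of $f$ is an identity $f=\max_{s\in S}f_s$ in which $S$ is compact and the $f_s$ and their derivatives up to order $k$ are jointly continuous in $(s,x)$. A function is *lower-$\mathcal C^2$* if it has a $\mathcal C^2$ representation near each point. *Definable* refers to a fixed o-minimal structure on the real field [16], and the reader may substitute "semialgebraic".

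**Assumption (A).** The function $f:U\to\mathbb R$ is lower-$\mathcal C^2$ on an open set $U\subseteq\mathbb R^n$, the set $B\subseteq U$ is a closed ball of positive radius, and $f|_B$ is definable.

Under (A), $f$ is Lipschitz on $B$, and there is a smallest $\rho\ge0$ for which $f+\frac\rho2\|\cdot\|^2$ is convex on $B$ [3, Thms. 10.31 and 10.33]. Let $\Omega^k$ be the set of interior points of $B$ near which $f$ is $\mathcal C^k$. It is open, definable, and dense in $B$ [16].

**Definition 2.1.** A set $C\subseteq\mathbb R^n$ is *$\eta$-straight* if for all $x,y\in C$ there is a $\mathcal C^1$ path $\gamma:[0,1]\to C$ from $x$ to $y$ with $\|\gamma'(t)-(y-x)\|\le\eta\|y-x\|$ for all $t$.

Integrating from either endpoint gives
$$\|\gamma(t)-(1-t)x-ty\|\le\eta\min\{t,1-t\}\,\|y-x\|.\tag{2.1}$$

We use the following consequence of the decomposition into L-regular cells, due to Kurdyka [13] and, for o-minimal structures, Kurdyka and Parusiński [14]. Every bounded definable subset of $\mathbb R^n$ is a finite union of sets which, each in suitable orthonormal coordinates, are graphs or bands
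$$\{(u,\alpha_0(u)):u\in A\},\qquad\{(u,t):u\in A,\ \alpha_0(u)<t<\alpha_1(u)\}.$$
Here $A\subseteq\mathbb R^{n-1}$ is a definable $\mathcal C^1$ submanifold, and $\alpha_0<\alpha_1$ are definable $\mathcal C^1$ functions on $A$ with bounded (tangential) gradients.

The next lemma is a variant of the known refinement in which the inner distance is almost Euclidean (cf. [13, 15]). We include a proof of the form we need.

**Lemma 2.2.** For every $\eta>0$, every bounded definable subset of $\mathbb R^n$ is a finite union of $\eta$-straight definable sets.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. It suffices to treat one graph or band. Let $M$ bound the gradients of the $\alpha_i$, and put $\eta':=\eta/(8M+9)$. Split $A$ into finitely many definable sets on which these gradients oscillate by at most $\eta'$. By induction, split these further into $\eta'$-straight sets.

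Let $x,y$ lie above one of the resulting sets, and let $\gamma$ be a path as in Def. 2.1 between their projections. For a function $a$ on $[0,1]$, let $\bar a$ be the affine function with the same values at $0$ and $1$. The derivative of $a_i:=\alpha_i\circ\gamma$ is within $(M+1)\eta'\|y-x\|$ of a constant. Hence
$$|a_i'-\bar a_i'|\le\theta:=2(M+1)\eta'\|y-x\|.$$
For a graph, $(\gamma,a_0)$ is the required path.

For a band, put $w:=a_1-a_0>0$. Then $|w'-\bar w'|\le2\theta$ and $|w-\bar w|\le4\theta t(1-t)$. Let $\ell$ be affine with $\ell(0)=x_n-a_0(0)$ and $\ell(1)=y_n-a_0(1)$. The quotient $r:=\ell/\bar w$ takes values in $(0,1)$, and
$$|r'(t)|=\frac{|\ell(1)w(0)-\ell(0)w(1)|}{\bar w(t)^2}\le\frac{w(0)w(1)}{\bar w(t)^2}\le\frac1{4t(1-t)} .$$
The path $(\gamma,a_0+rw)$ joins $x$ to $y$ inside the band. Its last coordinate equals $(\bar a_0+\ell)+(a_0-\bar a_0)+r(w-\bar w)$, whose derivative is within $4\theta$ of $y_n-x_n$. Since $\eta'\|y-x\|+4\theta=\eta\|y-x\|$, the claim follows. ∎

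On straight sets, Taylor's estimate holds as it does on convex sets. The argument is Whitney's [17].

**Lemma 2.3.** Let $C$ be $1$-straight, and let $g$ be $\mathcal C^{q+1}$ near $C$ with $\|D^{q+1}g\|\le M$ on $C$. Then
$$\|D^kg(z)-D^k(T^qg(\cdot,y))(z)\|\le2M\|z-y\|^{q+1-k}\qquad\forall y,z\in C,\ 0\le k\le q.$$
In particular, if $C$ is bounded, then $g,Dg,\dots,D^qg$ are bounded and Lipschitz on $C$.

*Proof.* Let $\gamma$ be a path from $y$ to $z$ as in Def. 2.1. Then $\|\gamma'\|\le2\|z-y\|$ and $\|z-\gamma(t)\|\le2(1-t)\|z-y\|$. Differentiating the Taylor expansion with respect to its center gives a telescoping sum:
$$\frac{d}{dt}T^qg(z,\gamma(t))=\frac1{q!}D^{q+1}g(\gamma(t))\big(\gamma'(t),z-\gamma(t),\dots,z-\gamma(t)\big).$$
Integration proves the case $k=0$, because $2^{q+1}/(q+1)!\le2$. For $k\ge1$, apply this case with order $q-k$ to $D^kg(\cdot)(v_1,\dots,v_k)$ for unit vectors $v_i$. Fixing $y$ gives boundedness, and the estimate then gives Lipschitz continuity. ∎

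## 3 The dimension of the index set

In this section, we first define the size of a representation and bound it from below. We then construct a representation that attains the bound.

The topological dimension of $S$ is not a useful measure, since every compact metric space is a continuous image of the Cantor set. We therefore measure the family of selection functions itself.

**Definition 3.1.** Let $\mathcal G_L\subseteq\mathcal C^1(B)$ be the set of functions with $L$-Lipschitz gradient on $B$.

- $\dim_L(f)$ is the infimum of the Hausdorff dimensions, in the norm of $\mathcal C^1(B)$, of all families $\mathcal G\subseteq\mathcal G_L$ with $f=\max_{g\in\mathcal G}g$ on $B$.
- $N_L(\delta)$ is the smallest $N$ for which there are $g_1,\dots,g_N\in\mathcal G_L$ with $|f-\max_ig_i|\le\delta$ on $B$.

If $S$ is a compact subset of a $k$-dimensional manifold and $s\mapsto f_s\in\mathcal C^1(B)$ is Lipschitz, then the family has dimension at most $k$. For $L<\rho$, no representation exists. The relevant data of $f$ are the numbers
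$$\Lambda_k:=\sup_{x\in\Omega^2}\lambda_k(\nabla^2f(x))\in[-\rho,\infty],\qquad k=1,\dots,n.$$

**Lemma 3.2.** Assume (A), and let $\Lambda_d>L$ for some $d\ge1$. Then $\dim_L(f)\ge d$, and there is $c>0$ with $N_L(\delta)\ge c\,\delta^{-d/2}$ for all $\delta>0$.

*Proof.* Choose $y\in\Omega^2$ with $\lambda_d(\nabla^2f(y))>L$. Let $E\subseteq\Omega^2$ be a small $d$-dimensional disc centered at $y$, in the directions of the first $d$ eigenvectors. There is $\mu>0$ such that $f-g$ is $\mu$-strongly convex on $E$ for every $g\in\mathcal G_L$.

**Part 1:** Let $f=\max_{g\in\mathcal G}g$ with $\mathcal G\subseteq\mathcal G_L$. For $x\in E$, choose $g_x\in\mathcal G$ active at $x$. Then $\nabla g_x(x)=\nabla f(x)$, so for $x,z\in E$,
$$\mu\|z-x\|^2\le\nabla(f-g_x)(z)^\top(z-x)=\nabla(g_z-g_x)(z)^\top(z-x).$$
Thus $g_x\mapsto x$ is a well-defined Lipschitz map from a subset of $\mathcal G$ onto $E$. Hence $\mathcal G$ has dimension at least $d$.

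**Part 2:** Let $|f-\max_{i\le N}g_i|\le\delta$. The sets $\{x\in E:f(x)-g_i(x)\le\delta\}$ cover $E$. If $x,z$ lie in the same set, then evaluating $f-g_i$ at their midpoint gives $-\delta\le\delta-\frac\mu8\|z-x\|^2$. Each set therefore has diameter at most $4\sqrt{\delta/\mu}$, and comparing $d$-dimensional volumes completes the proof. ∎

The upper bound rests on the following lemma. It gives Jensen's inequality for points of a straight set, even though their convex combinations may leave that set.

**Lemma 3.3.** For $0<\mu\le\Gamma$ there is $\eta=\eta(n,\mu,\Gamma)\in(0,1]$ with the following property. Let $h\in\mathcal C^1(\mathbb R^n)$ have a $\Gamma$-Lipschitz gradient and be $\mathcal C^2$ near an $\eta$-straight set $C$. Suppose that $\|\nabla^2h-H\|\le\eta$ on $C$ for a matrix with $\mu I\preceq H\preceq\Gamma I$. Then
$$h(\xi)\le t\qquad\forall(\xi,t)\in\operatorname{conv}\{(\zeta,h(\zeta)):\zeta\in\operatorname{cl}(C)\}.$$

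*Proof.* Let $\bar\xi=\sum_{i=1}^k\omega_i\xi_i$ be a convex combination of points of $C$ with positive weights, and put $\nu:=\sum_i\omega_i\|\xi_i-\bar\xi\|^2$. By Carathéodory's theorem and continuity, it suffices to prove $h(\bar\xi)\le\sum_i\omega_ih(\xi_i)$ for $k\le n+2$.

**Part 1:** We show that some $c\in C$ satisfies $\|c-\bar\xi\|\le\tau_k\sqrt\nu$, where $\tau_k:=(1+\eta)^{k-1}-1$. This is trivial for $k=1$. For $k>1$, put $t:=\omega_k$, and define $\bar\xi'$ and $\nu'$ from the first $k-1$ points with renormalized weights. Then
$$\nu=(1-t)\nu'+t(1-t)\|\bar\xi'-\xi_k\|^2 .$$
By induction, there is $c'\in C$ with $\sqrt{1-t}\,\|c'-\bar\xi'\|\le\tau_{k-1}\sqrt\nu$. Let $c:=\gamma(t)$ for a path from $c'$ to $\xi_k$ as in Def. 2.1. By (2.1),
$$\|c-\bar\xi\|\le(1-t)\|c'-\bar\xi'\|+\eta\sqrt{t(1-t)}\,\|c'-\xi_k\|\le\big(\tau_{k-1}+\eta(\tau_{k-1}+1)\big)\sqrt\nu=\tau_k\sqrt\nu .$$

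**Part 2:** Put $\tau:=\tau_{n+2}$, $e(\xi):=h(\xi)-\frac12\xi^\top H\xi$, and $r:=e-T^1e(\cdot,c)$. Lem. 2.3 gives $|r(\xi_i)|\le2\eta\|\xi_i-c\|^2$. Since $\nabla e$ is $2\Gamma$-Lipschitz on $\mathbb R^n$, we also have $|r(\bar\xi)|\le\Gamma\tau^2\nu$. Using $\sum_i\omega_i\|\xi_i-c\|^2=\nu+\|c-\bar\xi\|^2$, we obtain
$$\begin{aligned}\sum_i\omega_ih(\xi_i)-h(\bar\xi)&=\frac12\sum_i\omega_i(\xi_i-\bar\xi)^\top H(\xi_i-\bar\xi)+\sum_i\omega_ir(\xi_i)-r(\bar\xi)\\&\ge\Big(\frac\mu2-2\eta(1+\tau^2)-\Gamma\tau^2\Big)\nu .\end{aligned}$$
As $\tau\to0$ for $\eta\to0$, the right-hand side is nonnegative for small $\eta$. ∎

We can now prove the main result. Producing functions with Lipschitz gradient by conjugation and convex hulls is a technique from smooth convex interpolation [11, 12]. Lem. 3.3 is what keeps the interpolants below $f$.

**Theorem 3.4.** Assume (A). Let $L>\rho$ with $L\notin\{\Lambda_1,\dots,\Lambda_n\}$, and let $d:=|\{k:\Lambda_k>L\}|$.

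(a) There are $m\in\mathbb N$, $R>0$, subspaces $V_1,\dots,V_m\subseteq\mathbb R^n$ of dimension $d$, and definable functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradients such that
$$f(x)=\max_{1\le i\le m}\ \max_{s\in V_i,\ \|s\|\le R}\big(g_i(x+s)+Ls^\top x\big)\qquad\forall x\in B.\tag{3.1}$$

(b) It holds that $\dim_L(f)=d$.

(c) There are $c_1,c_2>0$ with $c_1\delta^{-d/2}\le N_L(\delta)\le c_2\delta^{-d/2}$ for all $\delta\in(0,1]$.

*Proof.* **Part 1:** Let $\varphi:=f+\frac L2\|\cdot\|^2$ on $B$ and $\varphi:=\infty$ elsewhere. This function is $(L-\rho)$-strongly convex. Its conjugate $\varphi^*$ is therefore finite, with a $\frac1{L-\rho}$-Lipschitz gradient on $\mathbb R^n$ [3, Prop. 12.60]. It is also definable.

The set $\Xi:=\nabla\varphi(\Omega^2)$ is bounded and definable. Since $\nabla\varphi^*(\nabla\varphi(x))=x$ on $\Omega^2$, the inverse function theorem shows that $\Xi$ is open, that $\varphi^*$ is $\mathcal C^2$ on $\Xi$, and that
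$$\nabla^2\varphi^*(\nabla\varphi(x))=(\nabla^2f(x)+LI)^{-1}\qquad\forall x\in\Omega^2.\tag{3.2}$$
Choose $\Lambda\in[0,L)$ with $\Lambda_k\le\Lambda$ for all $k>d$. Put
$$\mu:=\frac1{\Lambda+L}-\frac1{2L}\in\Big(0,\frac1{2L}\Big],\qquad\Gamma:=\frac1{L-\rho}+\frac1{2L},$$
and take $\eta$ from Lem. 3.3.

**Part 2:** Since $\nabla^2\varphi^*$ is bounded, $\Xi$ splits into finitely many definable sets on which this Hessian oscillates by at most $\eta$. By Lem. 2.2, we can refine them into nonempty $\eta$-straight definable sets $C_1,\dots,C_m$.

For each $i$, pick $y_i\in\Omega^2$ with $\nabla\varphi(y_i)\in C_i$. Let $V_i$ be spanned by the first $d$ vectors of an ordered orthonormal eigenbasis of $\nabla^2f(y_i)$, and let $\Pi_i$ be the orthogonal projection onto $V_i$. Define
$$h_i(\xi):=\varphi^*(\xi)-\frac1{4L}\|\xi\|^2+\frac1{2L}\|\Pi_i\xi\|^2 .$$
Its gradient is $\Gamma$-Lipschitz. By (3.2), with $\lambda_k=\lambda_k(\nabla^2f(y_i))$, the eigenvalues of $H_i:=\nabla^2h_i(\nabla\varphi(y_i))$ are
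$$\frac1{\lambda_k+L}+\frac1{2L}\quad(k\le d),\qquad\frac1{\lambda_k+L}-\frac1{2L}\quad(k>d).$$
All of them lie in $[\mu,\Gamma]$, and $\|\nabla^2h_i-H_i\|\le\eta$ on $C_i$. Lem. 3.3 gives
$$h_i(\xi)\le t\qquad\forall(\xi,t)\in G_i:=\operatorname{conv}\{(\zeta,h_i(\zeta)):\zeta\in\operatorname{cl}(C_i)\}.\tag{3.3}$$

**Part 3:** The set $G_i$ is compact, convex, and definable. Put
$$\psi_i(z):=\max_{(\xi,t)\in G_i}\Big(\xi^\top z-t-\frac1{4L}\|\xi\|^2\Big),\qquad g_i:=\psi_i-\frac L2\|\cdot\|^2 .$$
The function $\psi_i$ is the conjugate of $\xi\mapsto\inf\{t:(\xi,t)\in G_i\}+\frac1{4L}\|\xi\|^2$, which is closed and $\frac1{2L}$-strongly convex. So $\psi_i$ is convex with a $2L$-Lipschitz gradient. Hence $-LI\preceq\nabla^2g_i\preceq LI$ almost everywhere, and $\nabla g_i$ is $L$-Lipschitz. For $s\in V_i$, let
$$F_i(s,x):=g_i(x+s)+Ls^\top x=\psi_i(x+s)-\frac L2\|s\|^2-\frac L2\|x\|^2 .$$

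**Part 4:** For $s\in V_i$ and all $x,\xi$, completing the square gives
$$\xi^\top(x+s)-h_i(\xi)-\frac1{4L}\|\xi\|^2-\frac L2\|s\|^2=\xi^\top x-\varphi^*(\xi)-\frac L2\Big\|s-\frac1L\Pi_i\xi\Big\|^2.\tag{3.4}$$
By Fenchel's inequality, the right-hand side is at most $\varphi(x)$. With (3.3), this yields
$$F_i(s,x)\le f(x)\qquad\forall x\in B,\ s\in V_i.\tag{3.5}$$
Now let $x\in\Omega^2$ and $\xi:=\nabla\varphi(x)$, and choose $i$ with $\xi\in C_i$. Then $(\xi,h_i(\xi))\in G_i$ and $\xi^\top x-\varphi^*(\xi)=\varphi(x)$. So (3.4) yields
$$F_i(s,x)\ge f(x)-\frac L2\Big\|s-\frac1L\Pi_i\xi\Big\|^2\qquad\forall s\in V_i.\tag{3.6}$$
For $R:=\sup_{\xi\in\Xi}\|\xi\|/L$, this proves (3.1) on $\Omega^2$. Both sides of (3.1) are continuous, so (a) follows.

**Part 5:** The maps $s\mapsto F_i(s,\cdot)\in\mathcal G_L$ are Lipschitz on bounded sets, so $\dim_L(f)\le d$. Next, let $s$ range over a $\sqrt{2\delta/L}$-net of each ball $V_i\cap\bar B_R(0)$. This gives $O(\delta^{-d/2})$ functions. By (3.5), (3.6), and continuity, their maximum lies between $f-\delta$ and $f$ on $B$. The lower bounds in (b) and (c) are trivial for $d=0$ and follow from Lem. 3.2 otherwise. ∎

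For large $L$, the theorem yields a local invariant. For an interior point $\bar x$ of $B$, let $d(\bar x)$ be the number of indices $k$ for which $\lambda_k(\nabla^2f)$ is unbounded on the smooth points of every neighborhood of $\bar x$.

**Corollary 3.5.** Assume (A), and let $\bar x$ be an interior point of $B$.

(a) The least dimension of a representation of $f$ near $\bar x$ with uniformly Lipschitz gradients is $d(\bar x)$. In particular, every $\mathcal C^2$ representation near $\bar x$ has at least this dimension.

(b) Near $\bar x$, the function $f$ is a finite maximum of functions with Lipschitz gradient if and only if $\nabla^2f$ is bounded on the smooth points near $\bar x$.

*Proof.* On every sufficiently small ball around $\bar x$, we have $\Lambda_k=\infty$ exactly for $k\le d(\bar x)$. Lem. 3.2 gives the lower bound for every $L$, and Thm. 3.4 attains it for large $L$. For $d(\bar x)=0$, the maximum in (3.1) is finite. ∎

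**Remark 3.6.** (a) Mollification preserves the Lipschitz constant of the gradient. Thm. 3.4(c) therefore also holds when the approximating functions must be $\mathcal C^\infty$.

(b) Apart from definability of the $g_i$, Thm. 3.4 holds for every $f\in\mathcal C^2(U)$. In Part 2, take for $C_i$ the images under $\nabla\varphi$ of finitely many small convex sets whose union is the interior of $B$. These images are $\eta$-straight, since $\nabla^2\varphi$ is uniformly continuous and uniformly positive definite.

(c) Cor. 3.5 resembles the fact that the least number of auxiliary variables in a generating family of a smooth Lagrangian submanifold is the corank of its projection [23]. Here the graph of $\partial f$ is singular, and the family must generate it by maximization.

## 4 Rigidity of higher-order cuts

We now turn to smoother selection functions. Fix $q\in\mathbb N$. For $g$ of class $\mathcal C^q$ near $B$, let $\|g\|_{q,1}$ be the smallest number that bounds $\|D^kg\|$ on $B$ for $k\le q$ and the Lipschitz constant of $D^qg$ on $B$. We call $g$ a $\mathcal C^{q,1}$ function if this number is finite. Let $N^q_M(\delta)$ be the smallest number of functions with $\|g\|_{q,1}\le M$ whose maximum is within $\delta$ of $f$ on $B$.

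We say that the *Taylor cuts of order $q$ are valid* if there is $K\ge0$ with
$$T^qf(z,y)\le f(z)+K\|z-y\|^{q+1}\qquad\forall y\in\Omega^{q+1},\ z\in B.\tag{4.1}$$
For $q=1$, this always holds with $K=\rho/2$. We first show that (4.1) follows from sufficiently fast approximation by finite maxima.

**Lemma 4.1.** Assume (A). If $\liminf_{\delta\to0}\delta^{1/q}N^q_M(\delta)=0$ for some $M$, then (4.1) holds.

*Proof.* We use the sublevel set estimate [19, Sec. 2]: if $u$ is $\mathcal C^k$ on an interval with $k\ge1$ and $|u^{(k)}|\ge\eta$, then $\{|u|\le\delta\}$ has measure at most $c_k(\delta/\eta)^{1/k}$.

Fix $y\in\Omega^{q+1}$ and $z\in B\setminus\{y\}$. By restricting all functions to the line through these points, we may assume $n=1$. Let $J\subseteq\Omega^{q+1}$ be a compact interval around $y$, and let $\eta\in(0,1)$.

**Part 1:** Let $\|g\|_{q,1}\le M$ and $u:=f-g$. The derivatives $u',\dots,u^{(q)}$ have a Lipschitz constant $M'>0$ on $J$ that does not depend on $g$. Cut $J$ into intervals of length at most $\eta/(2M')$. If $|u^{(k)}|\ge\eta$ at some point of such an interval, then $|u^{(k)}|\ge\eta/2$ on all of it. Hence, for $\delta\le1$, the set
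$$Z(g):=\Big\{t\in J:|u(t)|\le\delta,\ \max_{1\le k\le q}|u^{(k)}(t)|\ge\eta\Big\}$$
has measure at most $c\,\delta^{1/q}$, with $c$ independent of $g$ and $\delta$.

**Part 2:** By assumption, there are $\delta\le\eta$ and $g_1,\dots,g_N$ as in the definition of $N^q_M(\delta)$ with $Nc\,\delta^{1/q}<|J|$. Choose $y'\in J$ outside all sets $Z(g_i)$, and let $g_i$ attain the maximum at $y'$. At $y'$, all derivatives of $f-g_i$ of orders $0,\dots,q$ are at most $\eta$ in absolute value. Therefore
$$T^qf(z,y')\le T^qg_i(z,y')+\eta e^{|z-y'|}\le f(z)+\eta+M|z-y'|^{q+1}+\eta e^{|z-y'|}.$$
Letting $\eta\to0$ and shrinking $J$ to $\{y\}$ gives (4.1) with $K=M$. ∎

The next lemma builds a finite representation from valid cuts. It uses two classical results on a nonempty closed set $E\subseteq\mathbb R^n$ [18, Ch. VI, Thms. 4 and 2]:

- *Whitney extension.* Let $P_y$, $y\in E$, be polynomials of degree at most $q$. Suppose that $\|D^kP_y(y)\|\le M$ and $\|D^k(P_z-P_y)(z)\|\le M\|z-y\|^{q+1-k}$ for $y,z\in E$ and $k\le q$. Then some $G\in\mathcal C^q(\mathbb R^n)$ with Lipschitz $D^qG$ satisfies $T^qG(\cdot,y)=P_y$ for all $y\in E$.
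- *Regularized distance.* There is $\Delta\in\mathcal C^\infty(\mathbb R^n\setminus E)$ with $\Delta\ge\operatorname{dist}(\cdot,E)$ and $\|D^k\Delta\|\le c_k\operatorname{dist}(\cdot,E)^{1-k}$ for all $k\ge0$.

**Lemma 4.2.** Assume (A). If (4.1) holds and $D^{q+1}f$ is bounded on $\Omega^{q+1}$, then $f$ is the maximum of finitely many $\mathcal C^{q,1}$ functions on $B$.

*Proof.* By Lem. 2.2, $\Omega^{q+1}$ is a union of nonempty $1$-straight sets $C_1,\dots,C_m$. By Lem. 2.3, the polynomials $T^qf(\cdot,y)$, $y\in C_i$, extend continuously to $E_i:=\operatorname{cl}(C_i)$ and satisfy Whitney's conditions there. Let $G_i$ be an extension.

For $y\in C_i$ and $z\in B$, Taylor's theorem for $G_i$ and (4.1) give a constant $K'$ with
$$G_i(z)\le T^qf(z,y)+K'\|z-y\|^{q+1}\le f(z)+(K+K')\|z-y\|^{q+1}.$$
Thus $G_i\le f+(K+K')\operatorname{dist}(\cdot,E_i)^{q+1}$ on $B$.

Let $\Delta_i$ be the regularized distance to $E_i$, extended by zero. Outside $E_i$, we have $\|D^k(\Delta_i^{q+1})\|=O(\operatorname{dist}(\cdot,E_i)^{q+1-k})$ for $k\le q+1$. So $\Delta_i^{q+1}$ is $\mathcal C^{q,1}$. The function
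$$f_i:=G_i-(K+K')\Delta_i^{q+1}$$
is at most $f$ on $B$ and equals $f$ on $E_i$. The sets $E_i$ cover $B$, so $f=\max_if_i$. ∎

For even $q$, the boundedness assumption in Lem. 4.2 is automatic. This gives the following equivalence.

**Theorem 4.3.** Assume (A), and let $q$ be even. The following are equivalent:

(a) On $B$, the function $f$ is the maximum of finitely many $\mathcal C^{q,1}$ functions.

(b) On $B$, the function $f$ is the maximum of a family that is bounded in $\|\cdot\|_{q,1}$ and contains, for each $y\in\Omega^{q+1}$, a function $g$ with $T^qg(\cdot,y)=T^qf(\cdot,y)$.

(c) It holds that $\liminf_{\delta\to0}\delta^{1/q}N^q_M(\delta)=0$ for some $M$.

(d) The Taylor cuts of order $q$ are valid.

*Proof.* **Part 1:** Suppose that $f=\max_{i\le m}f_i$ as in (a). The finitely many closed sets $\{x\in B:f_i(x)=f(x)\}$ cover $B$, so the union of their interiors is dense. Every $y\in\Omega^{q+1}$ therefore lies in the closure of one of these interiors. By continuity, the corresponding $f_i$ has the same derivatives as $f$ at $y$ up to order $q$. So (a) implies (b).

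Taylor's theorem for $g$, together with $g\le f$, shows that (b) implies (d). Trivially (a) implies (c), and (c) implies (d) by Lem. 4.1. None of this uses the parity of $q$.

**Part 2:** Assume (d). Let $y\in\Omega^{q+1}$ and $\|v\|=1$. Insert $z=y+tv$ into (4.1), divide by $t^{q+1}$, and let $t\searrow0$. This gives
$$D^{q+1}f(y)(v)^{q+1}\ge-(q+1)!\,K .$$
Since $q+1$ is odd, replacing $v$ by $-v$ gives the matching upper bound. By polarization, $D^{q+1}f$ is bounded on $\Omega^{q+1}$. Lem. 4.2 now yields (a). ∎

Oracle 1 of [1] fixes a $\mathcal C^{q+1}$ representation and returns, at a point $y$, the expansion $T^qf_s(\cdot,y)$ for some active $s$. The practical oracle returns $T^qf(\cdot,y)$. We say that a representation *supports the practical oracle* if the latter is a possible answer of Oracle 1 at every $y\in\Omega^{q+1}$.

**Corollary 4.4.** Assume (A), let $q\ge2$, and consider a $\mathcal C^{q+1}$ representation of $f$ near $B$.

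(a) If its index set is finite, then it supports the practical oracle.

(b) If it supports the practical oracle, then $f$ is a finite maximum of $\mathcal C^{q',1}$ functions on $B$, where $q':=2\lfloor q/2\rfloor$.

*Proof.* Statement (a) was shown in Part 1 of the previous proof. For (b), the selection functions are bounded in $\|\cdot\|_{q',1}$. So (4.1) holds with order $q'$ for all $y\in\Omega^{q+1}$, and by density for all $y\in\Omega^{q'+1}$. Now apply Thm. 4.3. ∎

Statement (a) confirms an expectation expressed in [1, Sec. 7]. Statement (b) shows that, for definable functions, no choice of representation extends it beyond finite maxima.

## 5 Consequences for the trust-region bundle method

By Cor. 4.4, the theory of [1] generally does not apply to the practical oracle. In this section, we show that its conclusion can indeed fail, and then how to recover it.

Let $x^*$ be an interior point of $B$ with
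$$f(x)\ge f(x^*)+\beta\|x-x^*\|^p\qquad\forall x\in B,\tag{5.1}$$
where $\beta>0$ and $p\in\{1,\dots,q\}$. For $\sigma,\kappa\in(0,1)$, put $Q:=(q+\sigma)/p$ and $\varepsilon_j:=\varepsilon_1\kappa^{Q^{j-1}-1}$. Suppose that an oracle assigns a cut $c_y$ to each point $y$. Iteration $j$ of the method [1, Algs. 4.1 and 4.2] starts with $W=\{x^j\}$ and proceeds as follows:

1. Compute a minimizer $\bar z$ of $\mathcal T^W:=\max_{y\in W}c_y$ over $\bar B_{\varepsilon_j}(x^j)$.
2. If $f(\bar z)-\mathcal T^W(\bar z)\le\varepsilon_j^{q+\sigma}$, set $x^{j+1}:=\bar z$. Otherwise, add $\bar z$ to $W$ and return to Step 1.

For Oracle 1 and any $\sigma,\kappa$, it is shown in [1, Thm. 4.4] that $\|x^j-x^*\|\le\varepsilon_j$ for all $j$, provided that this holds for $j=1$ and $\varepsilon_1$ is small.

### 5.1 Failure of the practical oracle

Consider the semialgebraic function
$$f(u,v,w):=\max\{v+3u^2,-v\}+(u+w)^2+u^2+w+\sqrt{w^2+(v+u^2)^2}.\tag{5.2}$$
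We have
$$u^2+\sqrt{w^2+(v+u^2)^2}=\max_{s\in\mathbb R^2,\ \|s\|=1}\big(s_1w+s_2v+(1+s_2)u^2\big).$$
So $f$ is the maximum of a compact family of convex quadratics. Moreover, $f(0)=0$ and $f\ge|v|+u^2+(u+w)^2$. Hence (5.1) holds on the unit ball with $x^*=0$ and $p=2$. By convexity, $0$ is the only critical point.

**Proposition 5.1.** Let $f$ be given by (5.2), and let $q=p=2$ and $\sigma\in(0,1)$. There is $\kappa_0>0$ such that, for all $\kappa\le\kappa_0$ and $\varepsilon_1\le1/4$, some $x^1\in\bar B_{\varepsilon_1}(0)$ has the following property. With the practical oracle, all iterates $x^j$ with $j\ge2$ satisfy $\|x^j\|\ge\varepsilon_1/12$.

*Proof.* Put $a:=\varepsilon_1/2$ and $x^1:=(a,-a^2,-a^2/4)$. Near $x^1$, the first entry of the maximum is the larger one and $f$ is smooth. For $w<0$ and $r:=v+u^2$, we have
$$w+\sqrt{w^2+r^2}=\frac{r^2}{|w|+\sqrt{w^2+r^2}}.\tag{5.3}$$
At $x^1$, the function $r$ vanishes and has linearization $\ell:=v+2au-a^2$. Hence
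$$\begin{aligned}T^2f(\cdot,x^1)&=v+4u^2+(u+w)^2+\frac{2\ell^2}{a^2}\\&=\frac58a^2+4\Big(u-\frac a4\Big)^2+(u+w)^2+\frac2{a^2}\Big(\ell+\frac{a^2}4\Big)^2 .\end{aligned}$$
Its unique minimizer is $\bar z=(a/4,\,a^2/4,\,-a/4)$, which lies in $\bar B_{\varepsilon_1}(x^1)$. By (5.3),
$$f(\bar z)\le\tfrac12a^2+\tfrac{25}{128}a^3<\tfrac58a^2=T^2f(\bar z,x^1).$$
So Step 2 accepts $x^2=\bar z$, and $\|x^2\|>\varepsilon_1/6$.

The remaining steps have total length at most $\varepsilon_1\sum_{j\ge1}\kappa^{Q^j-1}$, whatever the oracle returns. This is at most $\varepsilon_1/12$ for small $\kappa$. ∎

### 5.2 A safeguard

The convergence proof in [1] only needs the cuts to be valid at $x^*$. For definable functions, this can be ensured by a test at the center of the cut, in the spirit of the semismoothness of tame functions [20].

Fix $M\ge\rho$, and let $\Omega_M:=\{y\in\Omega^{q+1}:\|D^{q+1}f(y)\|\le M\}$. With any Clarke subgradient $\xi_y\in\partial f(y)$, define
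$$c_y(z):=\begin{cases}T^qf(z,y),&y\in\Omega_M,\\ f(y)+\xi_y^\top(z-y)-\frac M2\|z-y\|^2,&y\notin\Omega_M.\end{cases}\tag{5.4}$$
These cuts do not refer to a representation. They do require one additional derivative for the test.

**Theorem 5.2.** Assume (A) and (5.1), let $\sigma,\kappa\in(0,1)$, and use the cuts (5.4). There are $\varepsilon_{max}>0$ and $m\ge0$ such that the following holds for all $\varepsilon_1\le\varepsilon_{max}$ and $x^1\in\bar B_{\varepsilon_1}(x^*)$. Every iteration terminates, its set $W$ contains at most $m$ points of $\Omega_M$, and $\|x^j-x^*\|\le\varepsilon_j$ for all $j$.

*Proof.* **Part 1:** Write $\Omega_M$ as a union of $1$-straight sets $C_1,\dots,C_m$. By Lem. 2.3 and continuity of $f$,
$$|f(z)-c_y(z)|\le2M\|z-y\|^{q+1}\qquad\forall y\in C_i,\ z\in\operatorname{cl}(C_i).\tag{5.5}$$
The same lemma bounds the lower derivatives of $f$ on $\Omega_M$. So $f$ and all cuts have a common Lipschitz constant $\Gamma$ on $B$.

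Choose $\varepsilon_{max}$ with $2^{q+2}M\varepsilon_{max}^{1-\sigma}\le1$. Decrease it until $\bar B_{2\varepsilon_{max}}(x^*)$ lies in the interior of $B$ and meets only sets $C_i$ with $x^*\in\operatorname{cl}(C_i)$.

**Part 2:** Assume that $\|x^j-x^*\|\le\varepsilon_j$. If Step 2 rejects $\bar z$, then
$$\varepsilon_j^{q+\sigma}<f(\bar z)-c_y(\bar z)\le2\Gamma\|\bar z-y\|\qquad\forall y\in W.$$
The points of $W$ are thus uniformly separated, and the iteration terminates. By (5.5) and the choice of $\varepsilon_{max}$, the first inequality also prevents $\bar z$ and $y$ from lying in the same $C_i$. Hence $|W\cap\Omega_M|\le m$.

**Part 3:** Every $y\in W$ satisfies $c_y(x^*)\le f(x^*)+\varepsilon_j^{q+\sigma}$. This follows from (5.5) if $y\in\Omega_M$, and from $M\ge\rho$ otherwise. As in [1, Lem. 3.2], we conclude that
$$\beta\|x^{j+1}-x^*\|^p\le\mathcal T^W(x^{j+1})+\varepsilon_j^{q+\sigma}-f(x^*)\le\mathcal T^W(x^*)+\varepsilon_j^{q+\sigma}-f(x^*)\le2\varepsilon_j^{q+\sigma}.$$
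Since $\varepsilon_j^Q=(\varepsilon_1/\kappa)^{Q-1}\varepsilon_{j+1}$, we obtain $\|x^{j+1}-x^*\|\le\varepsilon_{j+1}$ as soon as $(2/\beta)^{1/p}(\varepsilon_{max}/\kappa)^{Q-1}\le1$. Induction on $j$ completes the proof. ∎

## 6 Examples

The first two examples concern the functions with infinite index sets behind the experiments in [1, Sec. 6]. The others show that our statements are sharp.

**Example 6.1.** Let $f(X)=\lambda_1(X)$ on the symmetric matrices of a fixed size, with the Frobenius norm. It is smooth exactly where $\lambda_1$ is simple. There, with orthonormal eigenvectors $v_k$ of $X$,
$$D^2f(X)(H)^2=2\sum_{k\ge2}\frac{(v_1^\top Hv_k)^2}{\lambda_1(X)-\lambda_k(X)} .$$
The nonzero eigenvalues of this form are $1/(\lambda_1(X)-\lambda_k(X))$. If $\lambda_1(\bar X)$ has multiplicity $r$, then $d(\bar X)=r-1$.

The standard local reduction to an $r\times r$ eigenvalue problem (cf. [21]) gives a representation indexed by the unit sphere of $\mathbb R^r$. By Cor. 3.5, its dimension is minimal. Near $\bar X$ and for large $L$, we have $N_L(\delta)=\Theta(\delta^{-(r-1)/2})$, although $\partial f(\bar X)$ has dimension $r(r+1)/2-1$.

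**Example 6.2.** Consider the half-and-half function
$$f(x)=\|(x_1,x_3,x_5,x_7)\|+\sum_{i=1}^8x_i^2/i^2$$
on a ball around $0\in\mathbb R^8$. The Hessian of the first term has a triple eigenvalue $1/\|(x_1,x_3,x_5,x_7)\|$, and its other eigenvalues vanish. So $\Lambda_3=\infty$, $\Lambda_4\le2$, and $\Lambda_8\ge1/32$.

For every $L>2$, we obtain $\dim_L(f)=3$ and $N_L(\delta)=\Theta(\delta^{-3/2})$. For $0<L<1/32$, we obtain $\Theta(\delta^{-4})$, as for affine cuts.

**Example 6.3.** Let $q$ be even and $f(x)=x^{q-1}|x|$ on $[-1,1]$. The polynomials $g_y(z):=T^{q-1}f(z,y)-(z-y)^q$ have bounded coefficients and satisfy $0\le f(z)-g_y(z)\le2(z-y)^q$. So $N^q_M(\delta)=O(\delta^{-1/q})$ for large $M$. However, $T^qf(-y,y)-f(-y)=2y^q$ for $y>0$, so (4.1) fails. The rate in Thm. 4.3(c) therefore cannot be relaxed.

For $q=2$, we have $d(0)=0$, but $f$ is not a finite maximum of $\mathcal C^2$ functions. Indeed, a selection function that is active along a sequence $x_k\searrow0$ would equal $x^2+o(x^2)$ and exceed $f$ to the left of $0$. So the $g_i$ in Thm. 3.4 cannot be chosen $\mathcal C^2$ in general.

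**Example 6.4.** Let $q$ be odd and $f(x)=|x|^{q+1/2}$ on $[-1,1]$. Then $f^{(q)}$ is continuous and increasing. The integral form of the remainder gives $T^qf(z,y)\le f(z)$ for all $y,z$. So the Taylor polynomials form a family as in Thm. 4.3(b). Since $f^{(q+1)}$ is unbounded, $f$ is not a finite maximum of $\mathcal C^{q,1}$ functions. Hence Thm. 4.3 fails for every odd $q$.

**Example 6.5.** Let $f$ be an antiderivative of the Cantor function. It is convex, and it is locally affine off the Cantor set. So $\Lambda_1=0$, and its Taylor cuts of every order are valid. If $f$ were a finite maximum of functions with Lipschitz derivative, then $f'$ would be a continuous selection of finitely many Lipschitz functions, and hence Lipschitz [22]. This is false. Definability therefore cannot be dropped from Thm. 3.4 or Thm. 4.3.

## 7 Discussion and outlook

For definable lower-$\mathcal C^2$ functions, the Hessian at the smooth points determines the minimal dimension of a representation with Lipschitz gradients and the rate of approximation by finite maxima. Taylor cuts of even order are uniformly valid only for finite maxima. Several questions remain open:

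- Thm. 3.4 excludes the at most $n+1$ threshold values $L\in\{\rho,\Lambda_1,\dots,\Lambda_n\}$. It also gives no explicit bound on $m$.
- For $\mathcal C^{q,1}$ selection functions with $q\ge2$, we obtained the lower bound $d(\bar x)$ and criteria for finiteness. We did not determine the minimal dimension when it is positive.
- Prop. 5.1 uses a small $\kappa$ and special initial points. It does not settle whether the unmodified method converges for typical data, as the experiments in [1] suggest.
- Thm. 5.2 bounds only the null steps in $\Omega_M$. It would be useful to know whether the remaining ones can be controlled in terms of $d(x^*)$.

## References

[1] B. Gebken, M. Ulbrich: Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236 (2026)

[2] B. Gebken, M. Ulbrich: Enclosing minima in nonsmooth optimization via trust regions of higher-order cutting-plane models. arXiv:2603.23261 (2026)

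[3] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer (1998)

[4] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)

[5] P. M. Gruber: Asymptotic estimates for best and stepwise approximation of convex bodies I. Forum Math. 5 (1993)

[6] S. Gaubert, W. McEneaney, Z. Qu: Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. Proc. CDC-ECC (2011), arXiv:1109.5241

[7] Y. Park, Y. Kim: Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325 (2026)

[8] K. Kunisch, D. Vásquez-Varas: Structure preserving approximation of semiconcave functions. arXiv:2602.07770 (2026)

[9] S. A. Vavasis: Approximation algorithms for indefinite quadratic programming. Math. Program. 57 (1992)

[10] F. M. Pirani: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)

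[11] A. B. Taylor, J. M. Hendrickx, F. Glineur: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017)

[12] D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274 (2018)

[13] K. Kurdyka: On a subanalytic stratification satisfying a Whitney property with exponent 1. In: Real Algebraic Geometry, Lecture Notes in Math. 1524. Springer (1992)

[14] K. Kurdyka, A. Parusiński: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. 43, 137–177 (2006)

[15] K. Kurdyka, P. Orro: Distance géodésique sur un sous-analytique. Rev. Mat. Univ. Complut. Madrid 10 (1997)

[16] L. van den Dries, C. Miller: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996)

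[17] H. Whitney: Functions differentiable on the boundaries of regions. Ann. of Math. 35 (1934)

[18] E. M. Stein: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)

[19] A. Carbery, M. Christ, J. Wright: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12 (1999)

[20] J. Bolte, A. Daniilidis, A. Lewis: Tame functions are semismooth. Math. Program. 117 (2009)

[21] A. Shapiro, M. K. H. Fan: On eigenvalue optimization. SIAM J. Optim. 5 (1995)

[22] W. W. Hager: Lipschitz continuity for constrained processes. SIAM J. Control Optim. 17 (1979)

[23] L. Hörmander: Fourier integral operators I. Acta Math. 127 (1971)
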